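# How much blocking and collapsing must accelerate a Gibbs sampler for a Markov random field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocked and collapsed Gibbs samplers are known to inherit a spectral gap from the full Gibbs sampler. We determine how much faster they are guaranteed to be when the target is a Markov random field with arbitrary coordinate spaces and interactions. Time is counted in sweeps, and all updates are exact. For nearest-neighbor fields on a $d$-dimensional torus, updating randomly placed cubes of side $L$ (less than half the side of the torus) turns a relaxation time $\tau$ into at most $\max\{2,32d\tau/L^2\}$, and never increases it. The optimal bound is found exactly: among all such fields with a given $\tau$, the massive Gaussian free field gains least. On any graph of maximum degree $\Delta$ and for $\tau\ge2$, the worst-case relaxation time of every mixture of blocked or collapsed Gibbs steps is identified, within a factor $18\Delta$, with the value of a geometric convex program. Quadratic gains follow for deterministic scans of boundedly overlapping blocks and for collapsing onto well-separated coordinates. The bounds for mixtures also hold for the autocorrelation time of each individual function.

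## 1. Introduction

A Gibbs sampler explores a distribution $\pi$ on a product $\mathcal X_1\times\cdots\times\mathcal X_K$ by redrawing one coordinate at a time from its conditional distribution. There are two standard remedies when it is slow. *Blocking* redraws several coordinates jointly, and *collapsing* integrates some coordinates out (Liu (1994), Liu, Wong and Kong (1994)). Both make an iteration harder to carry out, so one wants to know beforehand what is obtained in return.

Mak and Hobert (2026) proved that if the full sampler has a spectral gap, then so does every blocked or collapsed variant. This rules out a qualitative loss but promises no gain. Some blockings are in fact slower than the full sampler (Liu, Wong and Kong (1994), Roberts and Sahu (1997)). We ask which blockings and collapsings *must* accelerate the sampler, and by how much, when all that is known about $\pi$ is its conditional independence graph and the speed of the full sampler.

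We first describe the answer informally on a lattice; formal definitions are in Section 2. Let the coordinates be indexed by the torus $(\mathbb Z/m\mathbb Z)^d$, so that $K=m^d$, and consider the following sampler.

> **Algorithm 1** (Random-scan Gibbs sampler with cubes of side $L$).
>
> 0. *Input:* the current state $x$.
> 1. Choose $z$ uniformly from the torus, and put $I=z+\{1,\dots,L\}^d$.
> 2. Replace $x_I$ by a draw from $\pi(\cdot\mid x_{-I})$.

A *sweep* consists of $K/L^d$ iterations, during which each coordinate is redrawn once on average. Let $\tau_L$ be the relaxation time in sweeps, so the spectral gap of Algorithm 1 is $L^d/(K\tau_L)$. The case $L=1$ is the full random-scan sampler, and we write $\tau=\tau_1$.

For $t\ge1$, run a simple random walk on $\mathbb Z^d$ from a uniform point of $\{1,\dots,L\}^d$, and stop it with probability $1/t$ before each step. Let $p_L(t)$ be the probability that it stops without having left the cube. Let $W$ denote the transition matrix of simple random walk.

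**Theorem 1.1.** *Let $m\ge 2L+1$, and let $\pi$ be any nearest-neighbor Markov random field on $(\mathbb Z/m\mathbb Z)^d$ with $\tau<\infty$. Then*
$$
\tau_L\le \frac1{p_L(\tau)}\le\min\Big\{\tau,\ \max\Big\{2,\ \frac{32\,d\,\tau}{L^2}\Big\}\Big\}.
$$
*For every $t\geq 1$, the Gaussian free field with precision matrix $t\,\mathrm{Id}-(t-1)W$ has $\tau=t$ and $\tau_L=1/p_L(t)$.*

*Proof.* Combine Theorem 4.1 and Proposition 4.3. ∎

No homogeneity, positivity, log-concavity or decay of correlations is assumed, and no hypothesis is placed on the distributions inside the blocks. The theorem therefore applies to posterior distributions in state-space and spatial models with fixed hyperparameters, whatever the data. It shows that the gain computed for the Gaussian free field is a rigorous lower bound for the gain in every such model.

On a general graph $G$, consider any mixture $w$ of blocked or collapsed Gibbs steps. Let $\tau_w^*(t)$ be the supremum of its relaxation time over all Markov random fields on $G$ with $\tau\le t$. In (5.1) we define a number $\Phi_w(t)$ that measures how smoothly the constant function $1$ can be divided among the blocks. It depends only on $t$, the graph and the mixture.

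**Theorem 1.2.** *If $G$ has maximum degree $\Delta\ge1$ and $t\ge2$, then every mixture $w$ of blocked or collapsed Gibbs steps satisfies*
$$
\frac{\Phi_w(t)}{6\Delta}\le\tau^*_w(t)\le3\,\Phi_w(t).
$$
*The lower bound holds already for Gaussian targets.*

*Proof.* This is contained in Theorem 5.1. ∎

For bounded $\Delta$, Theorem 1.2 settles the question up to constants. Blocks that overlap to depth $r$ with bounded multiplicity gain a factor of order $\min\{r^2,\tau\}$. The same holds for a deterministic scan of these blocks in any order, if each block touches boundedly many others. Collapsing onto coordinates at mutual distance at least $r$ gains the same order. By contrast, a fixed partition that cuts an edge guarantees at most a constant factor. So does every choice of blocks on an expander, if no block has more than half the vertices.

These statements concern $L^2$ convergence and asymptotic variances. They do not bound mixing times from a worst-case starting point, and they do not charge for the extra work in an exact block draw (see Remark 4.5).

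Earlier quantitative results on blocking mostly assume more about the target. Roberts and Sahu (1997) treat Gaussian distributions. Caputo and Parisi (2021) assume strong spatial mixing, and Singh, Lindsten and Moulines (2017) analyze overlapping blocks for strongly mixing hidden Markov models. Leake and Li (2026) bound the gaps of blocked marginals for a class of spin systems. For arbitrary targets, Lee (2024) showed that redrawing a uniformly random $k$-subset is at least as fast per sweep as the full sampler, up to a constant. Corollary 3.3 gives the sharp form of that result for the spectral gap. Chlebicka, Łatuszyński and Miasojedow (2025), Gaitonde and Mossel (2024) and Blanca and Rafid (2026) compare different scans of the same steps.

The closest results come from the study of frustration-free quantum spin systems. Anshu, Arad and Vidick (2016) showed that coarse-graining a spin chain with gap $\gamma$ to length $\gamma^{-1/2}$ produces a gap of order one; see also Gosset and Huang (2016). Their argument applies to Gibbs steps, so the quadratic scale is due to them. Our proofs combine two other known ideas. One is the positivity of products of commuting projections, used by Knabe (1988) and, with weights, by Gosset and Mozgunov (2016) and Lemm and Xiang (2022) to pass from gaps of subsystems to a global gap. The other is the stable decomposition argument for Schwarz methods in numerical analysis (see Xu (1992)), which here removes the need for any gap inside the blocks. To our knowledge, the exact extremality of the free field and the two-sided description of all blocked and collapsed mixtures are new.

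Section 2 fixes notation. Section 3 proves a comparison principle from which all of our upper bounds for mixtures follow. Section 4 treats lattices and Section 5 general graphs. Section 6 gives settings in which only a bounded gain can be guaranteed. Three auxiliary lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Gibbs steps and Markov random fields

Let $G$ be a graph on a set $V$ of $K\ge2$ vertices, with adjacency relation $\sim$ and maximum degree $\Delta\ge1$. Let $X=(X_v)_{v\in V}$ have distribution $\pi$ on a product of Polish spaces. We assume that $\pi$ is not a point mass, but individual coordinates may be constant. Inner products and norms of functions are those of the real space $L^2(\pi)$, and $\Pi$ is the projection onto the constants.

For $I\subseteq V$, the *Gibbs step* on $I$ and its complement are the orthogonal projections
$$
P_If=\mathbb E[f(X)\mid X_{V\setminus I}],\qquad D_I=\mathrm{Id}-P_I .
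$$
We abbreviate $D_{\{v\}}$ to $D_v$. By the tower property,
$$
D_ID_v=D_v\qquad(v\in I).\tag{2.1}
$$

We call $\pi$ a *Markov random field on $G$* if $X_I$ and $X_J$ are conditionally independent given the other coordinates whenever $I$ and $J$ are disjoint and no edge joins them. This holds if $\pi$ has a density, with respect to a product measure, that factorizes over the cliques of $G$. Every distribution is a Markov random field on the complete graph.

Conditional independence makes $P_I$ and $P_J$ commute (Mak and Hobert (2026), Section 4.3). In particular, for distinct nonadjacent $u,v$ and all $h\in L^2(\pi)$,
$$
\langle D_uh,D_vh\rangle=\|D_uD_vh\|^2\ge0.\tag{2.2}
$$
From now on, $\pi$ is a Markov random field on $G$.

### 2.2. Mixtures of blocked and collapsed Gibbs steps

A *scheme* $w$ consists of a nonempty set $S\subseteq V$ of retained coordinates, a finite family of blocks $I\subseteq S$ with union $S$, and weights $w_I>0$. Put $|w|=\sum_Iw_I$. The associated sampler targets the distribution of $X_S$. It selects $I$ with probability $w_I/|w|$ and redraws $X_I$ given $X_{S\setminus I}$. There is no collapsing when $S=V$.

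A *sweep* is $|w|$ iterations, so coordinate $v$ is redrawn $\sum_{I\ni v}w_I$ times per sweep on average. This number is at most one in all of our examples.

Let $H_S\subseteq L^2(\pi)$ be the space of mean-zero functions of $X_S$, and write $\bar I=I\cup(V\setminus S)$. On $H_S$, the sampler has Markov operator $\mathrm{Id}-A_w/|w|$, where
$$
A_w=\sum_Iw_ID_{\bar I}.
$$
For $f\in H_S$ with $\|f\|=1$, define the *autocorrelation time*
$$
\tau_w(f)=\sup_{g\in H_S}\big\{2\langle f,g\rangle-\langle g,A_wg\rangle\big\}.\tag{2.3}
$$
By the spectral theorem, $\tau_w(f)$ is the integral of $1/\lambda$ against the spectral measure of $f$ for $A_w$. When it is finite, ergodic averages of $f$ have asymptotic variance $2|w|\tau_w(f)-1$ (Kipnis and Varadhan (1986)).

The *relaxation time* $\tau_w$ is the supremum of $\tau_w(f)$ over unit vectors of $H_S$, or zero if there are none. The spectral gap of the sampler is $1/(|w|\tau_w)$.

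The full sampler has $S=V$, singleton blocks and unit weights. For it we drop the subscript and write $A=\sum_vD_v$, $\tau(f)$ and $\tau$. A function $f$ of one coordinate satisfies $\langle f,Af\rangle\le\|f\|^2$, so $\tau\ge1$.

### 2.3. Gaussian targets

The following standard facts (see, e.g., Amit (1996)) supply our lower bounds. A proof is in Appendix A.

**Lemma 2.1.** *Let $\pi=N(0,\Lambda^{-1})$ on $\mathbb R^V$ with $\Lambda$ positive definite, and put $f_y=y^{\mathsf T}\Lambda X$ for $y\in\mathbb R^V$.*

1. *$\|f_y\|^2=y^{\mathsf T}\Lambda y$, and $D_If_y=f_z$, where $z$ is the unique vector that vanishes off $I$ and satisfies $\Lambda z=\Lambda y$ on $I$.*
2. *$\displaystyle\tau=\max_{y\ne0}\ \frac{\sum_v\Lambda_{vv}y_v^2}{y^{\mathsf T}\Lambda y}$.*

## 3. A comparison principle for mixtures of Gibbs steps

A *partition of unity* for a scheme $w$ is a family of functions $\chi_I\colon V\to\mathbb R$, one for each block, such that
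$$
\chi_I=0\ \text{ on }S\setminus I,\qquad \sum_I\chi_I=1\ \text{ on }S .
$$
Nothing is required at the collapsed coordinates. With such a family we associate the Euclidean vectors
$$
\xi_v=\big(\chi_I(v)/\sqrt{w_I}\,\big)_I,\qquad v\in V.
$$

The first step replaces the target and the function of interest by a single $K\times K$ matrix.

**Proposition 3.1.** *Let $f\in H_S$ satisfy $\|f\|=1$ and $\tau(f)<\infty$. There is a positive semidefinite matrix $(\Gamma_{uv})_{u,v\in V}$ with*
$$
\sum_{u,v}\Gamma_{uv}=1,\qquad\sum_v\Gamma_{vv}=\tau(f),\qquad\Gamma_{uv}\ge0\ \text{ unless }u\sim v,\tag{3.1}
$$
*such that every partition of unity for $w$ satisfies*
$$
\tau_w(f)\le\sum_{u,v}\Gamma_{uv}\ \xi_u\cdot\xi_v.\tag{3.2}
$$

*Proof.* Let $\nu$ be the spectral measure of $f$ for $A$. It has no atom at zero, because $\int\lambda^{-1}\,d\nu=\tau(f)<\infty$. For $\varepsilon>0$, put
$$
h_\varepsilon=(A+\varepsilon\,\mathrm{Id})^{-1}f,\qquad\Gamma^\varepsilon_{uv}=\langle D_uh_\varepsilon,D_vh_\varepsilon\rangle .
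$$
As $\varepsilon\downarrow0$, we have $Ah_\varepsilon\to f$ and
$$
\sum_{u,v}\Gamma^\varepsilon_{uv}=\|Ah_\varepsilon\|^2\to1,\qquad
\sum_v\Gamma^\varepsilon_{vv}=\langle h_\varepsilon,Ah_\varepsilon\rangle=\int\frac{\lambda\,\nu(d\lambda)}{(\lambda+\varepsilon)^2}\ \uparrow\ \tau(f).
$$
The matrices $\Gamma^\varepsilon$ are positive semidefinite with bounded trace, so they converge along a subsequence to some $\Gamma$. In view of (2.2), the limit satisfies (3.1).

Fix a partition of unity and $g\in H_S$, and let $k_I=\sum_v\chi_I(v)D_vh_\varepsilon$. Since $\chi_I$ vanishes off $\bar I$, (2.1) gives $D_{\bar I}k_I=k_I$. Since $D_vg=0$ for $v\notin S$ and $\sum_I\chi_I=1$ on $S$,
$$
\langle Ah_\varepsilon,g\rangle=\sum_{v\in S}\langle D_vh_\varepsilon,g\rangle=\sum_I\langle k_I,g\rangle=\sum_I\langle k_I,D_{\bar I}g\rangle .
$$
Now $2\langle k_I,D_{\bar I}g\rangle\le\|k_I\|^2/w_I+w_I\|D_{\bar I}g\|^2$. Therefore
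$$
2\langle Ah_\varepsilon,g\rangle-\langle g,A_wg\rangle\le\sum_I\frac{\|k_I\|^2}{w_I}=\sum_{u,v}\Gamma^\varepsilon_{uv}\ \xi_u\cdot\xi_v .
$$
Letting $\varepsilon\downarrow0$ along the subsequence and taking the supremum over $g$ proves (3.2). ∎

The matrix $\Gamma$ plays the part of a Gaussian precision matrix. It need not vanish at nonadjacent pairs, but those entries have a known sign, and this is enough.

**Theorem 3.2.** *Fix a partition of unity for $w$, and let $f\in H_S$ satisfy $\|f\|=1$ and $\tau(f)<\infty$.*

1. *Suppose that, for some $\theta,\beta\ge0$,*
$$
|\xi_v|^2=\theta+\beta\ \text{ for all }v,\qquad\xi_u\cdot\xi_v\le\theta\ \text{ for }u\ne v,\qquad\xi_u\cdot\xi_v=\theta\ \text{ for }u\sim v.
$$
*Then $\tau_w(f)\le\theta+\beta\,\tau(f)$.*

2. *In general, let $a=\max_v|\xi_v|^2$ and $b=\max_v\sum_{u\sim v}|\xi_u-\xi_v|^2$. Then*
$$
\sqrt{\tau_w(f)}\le\sqrt a+\sqrt{b\,\tau(f)/2}.
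$$

*If $\tau<\infty$, the same inequalities hold with $\tau_w$ and $\tau$ in place of $\tau_w(f)$ and $\tau(f)$.*

*Proof.* Take $\Gamma$ from Proposition 3.1. In the first case, the right side of (3.2) equals
$$
\theta+\sum_{u,v}\Gamma_{uv}(\xi_u\cdot\xi_v-\theta).
$$
The diagonal terms sum to $\beta\tau(f)$, the terms with $u\sim v$ vanish, and the remaining terms are nonpositive.

For the second assertion, fix $s>0$ and lift the vectors to a sphere by setting
$$
\zeta_v=\Big(\xi_v,\ \sqrt{a+s-|\xi_v|^2}\Big).
$$
On the ball $|\xi|^2\le a$, the gradient of $\xi\mapsto\sqrt{a+s-|\xi|^2}$ has squared norm at most $a/s$. Hence
$$
|\zeta_u-\zeta_v|^2\le(1+a/s)\,|\xi_u-\xi_v|^2.
$$
Because $\Gamma$ is positive semidefinite, the extra coordinate can only increase the right side of (3.2). Also $\zeta_u\cdot\zeta_v=a+s-\frac12|\zeta_u-\zeta_v|^2$, so
$$
\tau_w(f)\le a+s-\frac12\sum_{u,v}\Gamma_{uv}|\zeta_u-\zeta_v|^2 .
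$$
Discard the nonadjacent pairs, which is allowed by (3.1). For adjacent pairs use $-\Gamma_{uv}\le(\Gamma_{uu}+\Gamma_{vv})/2$. This gives
$$
\tau_w(f)\le a+s+\frac12\sum_v\Gamma_{vv}\sum_{u\sim v}|\zeta_u-\zeta_v|^2\le a+s+\Big(1+\frac as\Big)\frac{b\,\tau(f)}2 .
$$
The infimum over $s>0$ is $\big(\sqrt a+\sqrt{b\tau(f)/2}\big)^2$. The last assertion follows by taking suprema over $f$. ∎

The simplest application uses no conditional independence at all.

**Corollary 3.3.** *Let $\pi$ be any target with $\tau<\infty$. Let $w$ give equal weights to all $k$-subsets of $V$, with $\sum_{I\ni v}w_I=1$. Then*
$$
\tau_w-1\le\frac{K-k}{K-1}\,(\tau-1),
$$
*and for each value of $\tau$ some Gaussian target attains equality.*

*Proof.* Take $G$ complete and $\chi_I=w_I\mathbf 1_I$. Theorem 3.2(1) applies with $\theta=(k-1)/(K-1)$ and $\beta=1-\theta$.

For equality, let $\Lambda=t\,\mathrm{Id}-(t-1)W$, where $W$ is simple random walk on the complete graph. The least eigenvalue of $\Lambda$ is $1$, with eigenvector $\mathbf 1$. Lemma 2.1 gives $\tau=t$ and $D_If_{\mathbf 1}=f_{\mathbf 1_I}/(\theta+\beta t)$. Thus $A_wf_{\mathbf 1}=f_{\mathbf 1}/(\theta+\beta t)$. ∎

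## 4. Acceleration on a lattice

In this section $G$ is the nearest-neighbor torus $(\mathbb Z/m\mathbb Z)^d$ with $m\ge2L+1$. Call a nonempty set $B\subseteq\{1,\dots,L\}^d$ *symmetric* if

- it is invariant under permutations of the coordinates and under each reflection $z_i\mapsto L+1-z_i$, and
- it meets each axis-parallel line in an interval, possibly empty.

Cubes, diamonds and Euclidean balls are examples. Consider the scheme whose blocks are the $K$ translates of $B$, each with weight $1/|B|$. Denote its autocorrelation and relaxation times by $\tau_B(f)$ and $\tau_B$.

Fix $t\ge1$. Let $(Z_n)$ be simple random walk on $\mathbb Z^d$, and let $N$ be independent of it with $\Pr(N=n)=t^{-1}(1-t^{-1})^n$ for $n\ge0$. Define
$$
\varphi(z)=\Pr(Z_0,\dots,Z_N\in B\mid Z_0=z),\qquad p_B(t)=\frac1{|B|}\sum_z\varphi(z).
$$

**Theorem 4.1.** *Let $B$ be symmetric and $t\ge1$. For every Markov random field on the torus and every unit vector $f\in H_V$,*
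$$
\tau(f)\le t\quad\Longrightarrow\quad\tau_B(f)\le1/p_B(t).
$$
*Consequently $\tau\le t$ implies $\tau_B\le1/p_B(t)$. The Gaussian field with precision matrix $\Lambda_t=t\,\mathrm{Id}-(t-1)W$ has $\tau=t$ and $\tau_B=1/p_B(t)$.*

The proof uses the following lemma, which is established in Appendix B. Gosset and Mozgunov (2016) use a similar monotonicity of autocorrelations for their weights.

**Lemma 4.2.** *For $y\in\mathbb Z^d$, let $c(y)=\sum_z\varphi(z)\varphi(z+y)$, and let $e_1,\dots,e_d$ be the standard basis. Then $c(\pm e_i)=c(e_1)\le c(0)$ for all $i$, and $c(y)\le c(e_1)$ for all $y\ne0$.*

*Proof of Theorem 4.1.* Write $p=p_B(t)$. The function $\varphi$ vanishes off $B$. Conditioning on the first step gives $\varphi=t^{-1}+(1-t^{-1})W\varphi$ on $B$, that is,
$$
\Lambda_t\varphi=1\quad\text{on }B.\tag{4.1}
$$
Regard $\varphi$ as a function on the torus. Since $m\ge2L+1$, equation (4.1) remains valid, and the autocorrelation of $\varphi$ on the torus is $c$ evaluated at a representative in $[-m/2,m/2]^d$.

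The functions $\chi_{z+B}(v)=\varphi(v-z)/(|B|p)$ form a partition of unity, and
$$
\xi_u\cdot\xi_v=\frac{c(u-v)}{|B|p^2}.
$$
By Lemma 4.2, Theorem 3.2(1) applies with
$$
\theta=\frac{c(e_1)}{|B|p^2},\qquad\beta=\frac{c(0)-c(e_1)}{|B|p^2}.
$$
We have $\varphi^{\mathsf T}W\varphi=c(e_1)$, so (4.1) yields
$$
\theta+\beta t=\frac{t\,c(0)-(t-1)c(e_1)}{|B|p^2}=\frac{\varphi^{\mathsf T}\Lambda_t\varphi}{|B|p^2}=\frac{\sum_z\varphi(z)}{|B|p^2}=\frac1p .
$$
This proves the upper bounds.

The matrix $\Lambda_t$ has diagonal entries $t$ and least eigenvalue $1$, with eigenvector $\mathbf 1$. For the corresponding Gaussian field, Lemma 2.1(2) therefore gives $\tau=t$. By Lemma 2.1(1) and (4.1), $D_{z+B}f_{\mathbf 1}=f_{\varphi(\cdot-z)}$. Summing over $z$ and dividing by $|B|$ gives $A_wf_{\mathbf 1}=p\,f_{\mathbf 1}$. Hence $\tau_B\ge1/p$. ∎

The guaranteed gain is thus the factor $t\,p_B(t)$, which we now evaluate.

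**Proposition 4.3.** *The function $t\mapsto t\,p_B(t)$ is nondecreasing and equals $1$ at $t=1$. As $t\to\infty$, it tends to the mean exit time from $B$ of a simple random walk started uniformly in $B$. For the cube $B=\{1,\dots,L\}^d$,*
$$
p_L(t)\ge1-\frac{2\sqrt{d(t-1)}}L,\qquad\frac1{p_L(t)}\le\max\Big\{2,\frac{32\,d\,t}{L^2}\Big\}.
$$

*Proof.* With $Z_0$ uniform on $B$,
$$
t\,p_B(t)=\sum_{n\ge0}(1-t^{-1})^n\Pr(Z_0,\dots,Z_n\in B),
$$
which gives the first two statements.

For the cube, let $R_i$ be the maximum minus the minimum of the $i$th coordinate of the walk up to time $N$. Given the increments, exactly $(L-R_i)_+$ starting values keep this coordinate in $\{1,\dots,L\}$. Hence
$$
p_L(t)=\mathbb E\prod_{i=1}^d(1-R_i/L)_+\ \ge\ 1-\frac1L\sum_{i=1}^d\mathbb ER_i .
$$
By the reflection principle, an $n$-step simple random walk on $\mathbb Z$ started at zero has expected maximum at most $\sqrt n$. The number of steps in direction $i$ has mean $(t-1)/d$, so $\mathbb ER_i\le2\sqrt{(t-1)/d}$. This proves the first inequality.

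It follows that $p_L(t)\ge1/2$ for $t\le t_0=1+L^2/(16d)$. For $t>t_0$, monotonicity gives $t\,p_L(t)\ge t_0/2\ge L^2/(32d)$. ∎

For example, let $d=1$. As the full sampler becomes slow, the guaranteed gain from blocks of length $L$ tends to $(L+1)(L+2)/6$, which is $22$ for $L=10$.

**Remark 4.4.** The upper bounds do not require periodic boundary conditions. A Markov random field on a finite set $V\subset\mathbb Z^d$ extends to a large torus by adding constant coordinates. This changes neither $A$ nor the Gibbs steps on the sets $(z+B)\cap V$. The bounds therefore hold for the scheme that gives weight $1/|B|$ to each translate meeting $V$. Taking $d=1$ covers every inhomogeneous Markov chain. This includes a nested hierarchical model whose levels are treated as the coordinates.

**Remark 4.5.** Fix $d$, and suppose that an exact draw on a cube costs $O(L^{d+\alpha})$ operations. With $L$ of order $\sqrt\tau$, provided such cubes fit in the torus, one relaxation time costs $O(K\tau^{\alpha/2})$ operations. The full sampler needs order $K\tau$. Blocking thus pays for itself on all sufficiently slow targets of this kind whenever $\alpha<2$.

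## 5. Acceleration on a general graph

### 5.1. The guaranteed relaxation time of a scheme

For a scheme $w$ on $G$ and $t>0$, define
$$
\Phi_w(t)=\inf_\chi\ \max_{v\in V}\Big\{|\xi_v|^2+t\sum_{u\sim v}|\xi_u-\xi_v|^2\Big\},\tag{5.1}
$$
where the infimum is over partitions of unity. Recall that $\tau_w^*(t)$ is the supremum of $\tau_w$ over all Markov random fields on $G$, with any coordinate spaces, for which $\tau\le t$.

**Theorem 5.1.** *For every scheme $w$ and every $t\ge2$,*
$$
\frac{\Phi_w(t)}{6\Delta}\le\Phi_w\Big(\frac t{6\Delta}\Big)\le\tau_w^*(t)\le3\,\Phi_w(t).
$$
*The lower bounds remain true if the supremum is restricted to nondegenerate Gaussian fields with real coordinates.*

*Proof.* The first inequality is immediate from (5.1). For the last, take a partition of unity for which the maximum in (5.1) equals $F$. In Theorem 3.2(2) we then have $a\le F$ and $bt\le F$, so $\tau_w\le(1+2^{-1/2})^2F\le3F$.

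For the middle inequality, put $s=t/(6\Delta)$ and
$$
F_v(\chi)=|\xi_v|^2+s\sum_{u\sim v}|\xi_u-\xi_v|^2.
$$
Each $F_v$ is a nonnegative convex function on the affine space of partitions of unity. By the minimax theorem (Sion (1958)), some probability vector $\mu$ on $V$ satisfies $\sum_v\mu_vF_v(\chi)\ge\Phi_w(s)$ for all $\chi$. Fix $\delta\in(0,1)$. After mixing $\mu$ with the uniform distribution, we may assume that all $\mu_v$ are positive and that
$$
\sum_v\mu_vF_v(\chi)\ge(1-\delta)\Phi_w(s)\quad\text{for all }\chi.\tag{5.2}
$$

Let $\pi=N(0,\Lambda^{-1})$, where
$$
y^{\mathsf T}\Lambda y=\sum_v\mu_v\Big\{y_v^2+s\sum_{u\sim v}(y_u-y_v)^2\Big\}.
$$
This is a Markov random field on $G$. Since $y_u^2+y_v^2\le3y_v^2+2(y_u-y_v)^2$,
$$
\sum_v\Lambda_{vv}y_v^2=\sum_v\mu_v\Big\{y_v^2+s\sum_{u\sim v}(y_u^2+y_v^2)\Big\}\le\max\{1+3s\Delta,\,2\}\ y^{\mathsf T}\Lambda y .
$$
Lemma 2.1(2) gives $\tau\le\max\{1+t/2,2\}\le t$.

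It remains to bound $\tau_w$ from below. Let $f=P_{V\setminus S}f_{\mathbf 1}\in H_S$. By Lemma 2.1(1), $f=f_y$ for a vector $y$ equal to $1$ on $S$, and $0<\|f\|\le\|f_{\mathbf 1}\|=1$.

The operator $A_w$ preserves the finite-dimensional space of linear functions of $X_S$. It is injective there, because a linear function in its kernel has zero coefficients on every block. So $f=A_wg$ for some linear $g\in H_S$. By Lemma 2.1(1) we can write $w_ID_{\bar I}g=f_{\chi_I}$, where $\chi_I$ vanishes off $\bar I$. Summing over $I$ gives $\sum_I\chi_I=y$, so $\chi$ is a partition of unity. By (2.3),
$$
\tau_w\ge\tau_w\|f\|^2\ge2\langle f,g\rangle-\langle g,A_wg\rangle=\langle g,A_wg\rangle=\sum_I\frac{\chi_I^{\mathsf T}\Lambda\chi_I}{w_I}=\sum_v\mu_vF_v(\chi).
$$
Apply (5.2) and let $\delta\downarrow0$. ∎

**Remark 5.2.** The expression in braces in (5.1) is jointly convex in $\chi$ and the weights, because $(x,w)\mapsto x^2/w$ is convex. Given a list of feasible blocks and their costs, minimizing $\Phi_w(t)$ under a budget per sweep is therefore a convex program. By Theorem 5.1, its value is within a factor $18\Delta$ of the best guarantee available from those blocks.

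### 5.2. Cycles and mixtures of overlapping blocks

Say that a family of blocks covering $V$ *overlaps to depth $r$* if, for each $v$, some block contains every vertex at distance less than $r$ from $v$. Two blocks *touch* if they intersect or are joined by an edge.

**Corollary 5.3.** *Suppose that $\tau<\infty$, that the blocks overlap to depth $r\geq 1$, and that each vertex lies in at most $M$ blocks.*

1. *The mixture with weights $w_I=1/M$ satisfies*
$$
\tau_w\le2M\Big(1+\frac{8M^2\Delta\,\tau}{r^2}\Big).
$$

2. *If each block touches at most $\kappa\ge1$ others, then every cycle that updates each block once, in any order, has spectral gap at least*
$$
\frac1{6\kappa^2}\Big(1+\frac{8M^2\Delta\,\tau}{r^2}\Big)^{-1}.
$$

The passage to cycles uses the detectability lemma in the form given by Anshu, Arad and Vidick (2016). Their short argument is reproduced in Appendix C.

**Lemma 5.4.** *Let $P_1,\dots,P_n$ be orthogonal projections on a Hilbert space, each commuting with all but at most $\kappa$ of the others. If $h=P_n\cdots P_1f$, then*
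$$
\sum_i\|h-P_ih\|^2\le\kappa^2\big(\|f\|^2-\|h\|^2\big).
$$

*Proof of Corollary 5.3.* Let $\psi_I(v)=\min\{1,\operatorname{dist}(v,V\setminus I)/r\}$. The overlap condition gives $\sum_I\psi_I\ge1$, so $\chi_I=\psi_I/\sum_J\psi_J$ is a partition of unity. It has $a\le M$.

If $u\sim v$, at most $2M$ blocks contain $u$ or $v$. Hence
$$
\sum_I|\chi_I(u)-\chi_I(v)|\le2\sum_I|\psi_I(u)-\psi_I(v)|\le\frac{4M}r,
$$
and so $b\le16M^3\Delta/r^2$. Theorem 3.2(2) gives $\tau_w\le2a+b\tau$, which is the first assertion.

Put $T=2(1+8M^2\Delta\tau/r^2)$. The first assertion says that $\sum_I\|D_Ih\|^2\ge\|h\|^2/T$ for $h\in H_V$. Steps on blocks that do not touch commute. Lemma 5.4 therefore shows that the cycle $Q$ satisfies
$$
\|Q-\Pi\|^2\le1-\frac1{1+\kappa^2T}.
$$
Its spectral gap is at least $1-\|Q-\Pi\|\ge1/(2+2\kappa^2T)\ge1/(3\kappa^2T)$. ∎

On a torus whose side is a multiple of $2r$ and at least $8r$, take the cubes of side $4r$ with corners in $2r\mathbb Z^d$. They overlap to depth $r$, with $M=2^d$ and $\kappa<5^d$.

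Planar graphs have Assouad–Nagata dimension at most two (Jørgensen and Lang (2022), Bonamy et al. (2024)). That is, for every $r$ they can be covered by sets of diameter $O(r)$ such that each ball of radius $r$ meets at most three of the sets. Enlarging these sets by $r$ gives blocks of diameter $O(r)$ to which Corollary 5.3(1) applies with $M=3$.

**Remark 5.5.** On a bipartite graph, the comparison can be made entirely between deterministic scans. Let $R$ and $R'$ be the products of the single-site steps over the two color classes. They are orthogonal projections, and $A\ge2\,\mathrm{Id}-R-R'$. Suppose the checkerboard scan $RR'$ has spectral gap $\delta>0$. On $H_V$ we have $\|RR'\|^2=1-\delta$ and $\|R+R'\|\le1+\|RR'\|$, so $\tau\le2/\delta$. The blocked cycle of Corollary 5.3 thus has spectral gap at least $c\min\{1,r^2\delta\}$, where $c>0$ depends only on $M$, $\kappa$ and $\Delta$.

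### 5.3. Collapsing

A marginal distribution usually loses the Markov property, but Theorem 3.2 only uses the graph of the original target. The guarantee for collapsing is governed by one number, the separation of the retained coordinates.

**Corollary 5.6.** *Let $S$ have at least two vertices, and let $r<\infty$ be the least distance between two of them. Let $w$ be the collapsed sampler on $S$ with singleton blocks and unit weights. If $\tau<\infty$, then*
$$
\sqrt{\tau_w}\le1+\frac{\sqrt{2\Delta\tau}}r .
$$
*Conversely, $\tau_w^*(t)\ge\max\{1,\ t/(3\Delta r^2)\}$ for $t\ge2$.*

*Proof.* For $s\in S$, let $\chi_s(v)=(1-2\operatorname{dist}(v,s)/r)_+$. These functions form a partition of unity for $w$. Their supports are disjoint, so $a=1$.

Let $u\sim v$. If $\chi_s(u)>0$ and $\chi_{s'}(v)>0$ with $s\ne s'$, then $\operatorname{dist}(u,s)+\operatorname{dist}(v,s')\ge r-1$, and hence $\chi_s(u)+\chi_{s'}(v)\le2/r$. Otherwise $\xi_u$ and $\xi_v$ differ in at most one entry, and by at most $2/r$. Thus $b\le4\Delta/r^2$, and Theorem 3.2(2) gives the upper bound.

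For any partition of unity, the vectors $\xi_s$ with $s\in S$ are orthonormal. Along a path of length $r$ between two points of $S$, some edge therefore has $|\xi_u-\xi_v|^2\ge2/r^2$. So $\Phi_w(t/(6\Delta))\ge\max\{1,t/(3\Delta r^2)\}$, and Theorem 5.1 applies. ∎

## 6. Obstructions to acceleration

Large blocks do not by themselves guarantee a large gain. Theorem 5.1 exhibits two obstructions, a lack of overlap and a large boundary.

**Proposition 6.1.** *Let $S=V$, let $\sum_{I\ni v}w_I\le1$ for every $v$, and let $t\ge2$.*

1. *If the blocks are disjoint and some edge joins two of them, then $\tau_w^*(t)\ge t/(3\Delta)$.*

2. *Suppose that every function $y$ supported in a single block satisfies*
$$
\sum_{\{u,v\}:\,u\sim v}(y_u-y_v)^2\ge\lambda\sum_vy_v^2.
$$
*Then $\tau_w^*(t)\ge\lambda t/(3\Delta)$.*

*Proof.* For any partition of unity, the Cauchy–Schwarz inequality gives
$$
1=\Big(\sum_{I\ni v}\chi_I(v)\Big)^2\le|\xi_v|^2\sum_{I\ni v}w_I\le|\xi_v|^2 .
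$$
In the first case, $\xi_u$ and $\xi_v$ are orthogonal across an edge that joins two blocks, so $|\xi_u-\xi_v|^2\ge2$. In the second case, apply the hypothesis to each $\chi_I/\sqrt{w_I}$ and sum over $I$ to obtain
$$
\frac1K\sum_v\sum_{u\sim v}|\xi_u-\xi_v|^2\ge\frac{2\lambda}K\sum_v|\xi_v|^2\ge2\lambda .
$$
Thus $\Phi_w(s)\ge2s$ in the first case and $\Phi_w(s)\ge2\lambda s$ in the second. Take $s=t/(6\Delta)$ in Theorem 5.1. ∎

On the torus of Section 4, suppose that every block fits in a cube of side $L$. One may take $\lambda=2d\,(1-\cos\frac{\pi}{L+1})\ge4d/(L+1)^2$, the least Dirichlet eigenvalue of the cube. No choice of such blocks or of their weights can then guarantee a gain above $\frac32(L+1)^2$. In fixed dimension, Algorithm 1 achieves the best possible order.

If instead the graph Laplacian has spectral gap $\lambda_2$ and each block has at most $K/2$ vertices, one may take $\lambda=\lambda_2/2$. The guaranteed gain is then at most $6\Delta/\lambda_2$, which stays bounded along a family of bounded-degree expanders.

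## Appendix A: Proof of Lemma 2.1

The covariance of $f_y$ with $X_v$ is $y_v$, which gives the formula for $\|f_y\|$. For $z$ as in the statement, $f_z$ is uncorrelated with $X_{V\setminus I}$ and hence independent of it. The difference $f_y-f_z=(\Lambda y-\Lambda z)^{\mathsf T}X$ is a function of $X_{V\setminus I}$. So $D_If_y=f_z$.

In particular, $A$ acts on linear functions by $y\mapsto\operatorname{diag}(\Lambda)^{-1}\Lambda y$. The least eigenvalue of this map is
$$
\gamma=\min_{y\neq0}\ \frac{y^{\mathsf T}\Lambda y}{\sum_v\Lambda_{vv}y_v^2}.
$$
Let $p_v$ be the restriction of $P_{\{v\}}$ to linear functions. The space $H_V$ is the orthogonal sum of the Hermite spaces of degrees $n\ge1$. The $n$th of these is the symmetric $n$th tensor power of the linear functions, and $P_{\{v\}}$ acts on it as $p_v^{\otimes n}$ (Janson (1997), Chapter 4). Since $p_v^{\otimes n}\le p_v\otimes\mathrm{Id}^{\otimes(n-1)}$, we have $A\ge\gamma\,\mathrm{Id}$ on every Hermite space. Hence $\tau=1/\gamma$. ∎

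## Appendix B: Proof of Lemma 4.2

Call a finitely supported function $\mathbb Z\to[0,\infty)$ *centered* if it is symmetric about $(L+1)/2$ and nonincreasing away from that point. Equivalently, it is a nonnegative combination of indicators of intervals with that midpoint. Let $\mathcal C$ be the set of finitely supported functions on $\mathbb Z^d$ whose restriction to every axis-parallel line is centered. It contains $\mathbf 1_B$ and is closed under products and nonnegative combinations.

Let $W_i$ be convolution with $(\frac14,\frac12,\frac14)$ in direction $i$. We claim that $W_i$ preserves $\mathcal C$. On a line in another direction, it produces a nonnegative combination of three centered functions. In direction $i$, it maps the indicator of a point to $(\frac14,\frac12,\frac14)$. It maps the indicator of a longer interval to $(\frac14,\frac34,1,\dots,1,\frac34,\frac14)$, where the ones may be absent. The midpoint is unchanged in both cases, which proves the claim.

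Hence $\overline W=(\mathrm{Id}+W)/2=d^{-1}\sum_iW_i$ preserves $\mathcal C$. Equation (4.1) can be rewritten as
$$
\varphi=\frac{\mathbf 1_B+(2t-2)\,\mathbf 1_B\,\overline W\varphi}{2t-1}.
$$
The right side is a strict contraction in the supremum norm on functions supported in $B$, and it preserves $\mathcal C$. Iterating from zero shows that $\varphi\in\mathcal C$ and that $\varphi$ is invariant under permutations of the coordinates.

If $J$ and $J'$ are intervals with the same midpoint, then $|J\cap(J'-k)|$ is even in $k$ and nonincreasing in $|k|$. Split the sum defining $c(y)$ into lines in direction $i$, and write $\varphi$ on each line as a combination of such intervals. It follows that $c(y)$ is even in $y_i$ and nonincreasing in $|y_i|$ when the other coordinates are fixed. Thus $c(y)\le c(e_i)\le c(0)$ whenever $y_i\ne0$. Permutation invariance gives $c(\pm e_i)=c(e_1)$. ∎

## Appendix C: Proof of Lemma 5.4

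Let $f_0=f$, $f_j=P_jf_{j-1}$ and $\delta_j=\|f_{j-1}-f_j\|$. By the Pythagorean theorem, $\sum_j\delta_j^2=\|f\|^2-\|h\|^2$.

Fix $i$ and follow $\|(\mathrm{Id}-P_i)f_j\|$ from $j=i$, where it is zero, to $j=n$. It does not increase at step $j$ if $P_j$ commutes with $P_i$, and otherwise it increases by at most $\delta_j$. By the Cauchy–Schwarz inequality, $\|h-P_ih\|^2\le\kappa\sum_j\delta_j^2$, where the sum is over those $j$ for which $P_j$ does not commute with $P_i$. Each $j$ occurs for at most $\kappa$ values of $i$, so summing over $i$ completes the proof. ∎
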